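# Identification of the Marginal Effect of Treatment on the Treated With an Instrumental Variable When Treatment Selection Is Not Separable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental variable (IV) is known to identify the marginal effect of treatment on the treated (ETT) when the IV and the treatment-free outcome enter the log odds of treatment additively. We remove this requirement. The log odds may contain an interaction of rank $r$ whose factors, like the main effects, are unknown measurable functions. If the effect of the IV on treatment is continuously distributed across individuals, then $2r+2$ IV levels identify the ETT for all IV loadings outside an algebraic hypersurface, whereas $2r+1$ levels do not suffice. With a continuous IV no bound on the rank is needed, and we give an explicit necessary and sufficient condition for identification. For polytomous outcomes and any analytic link, parameter counting decides generic global identification, apart from one boundary case. We also construct an inverse probability weighted estimator that is consistent without smoothness assumptions.

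**Keywords:** Counterfactuals; effect of treatment on the treated; instrumental variable; interaction; unmeasured confounding.

## 1. Introduction

Evaluations of a drug or a social program often concern its effect on the people who received it. The difficulty is to learn what would have happened to them without treatment, since their decision to take part may depend on that very outcome. An IV shifts the decision while being unrelated to the treatment-free outcome. This alone does not determine the ETT, and some further restriction is required.

The usual restrictions exclude an interaction. Structural mean models exclude modification of the ETT by the IV (Hernán and Robins, 2006). Other approaches exclude an interaction between the IV and the unmeasured confounder in the treatment probability, on the additive scale (Wang and Tchetgen Tchetgen, 2018) or the multiplicative scale (J. Liu et al., 2025; see also Chen and Cui, 2026).

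Our starting point is Liu, Miao, Sun, Robins and Tchetgen Tchetgen (2015), henceforth LMSRT, who model the probability of treatment given the IV and the treatment-free outcome. Their Proposition 1 reduces identification to the absence of solutions of a functional equation. They verify this for separable logistic and probit mechanisms with unknown main effects. Sun et al. (2018) give the parallel theory for missing data. Later work develops inference with a parametric selection bias function (Sun, Miao and Wickramarachchi, 2023) and in the nonparametric separable logistic model (Park and Tchetgen Tchetgen, 2026).

Two gaps remain. First, the general criterion quantifies over all pairs of candidate laws, and it does not tell us which nonseparable laws are identified. Second, separability is a strong assumption. It says that an incentive multiplies the odds of participation by the same factor for everyone, whatever their prospects without treatment.

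In this paper, we allow an unknown interaction of any finite rank and replace the general criterion by explicit conditions on the true law. Our main result, Proposition 1, gives the exact number of IV levels required: a law of rank $r$ is distinguished from all competitors of rank $R$ by $r+R+2$ levels. The binary IV result of LMSRT corresponds to $r=R=0$. Corollary 1 characterizes identification when the IV is continuous and the rank is unknown.

There is a precedent in psychometrics. The three-parameter logistic model, which has a rank-one index and unknown asymptotes, is not identified when discriminations are equal (Maris and Bechger, 2009) but is identified under regularity conditions (Wu, 2016). We treat arbitrary rank by a different method, based on the transcendence theorem of Ax (1971). Bays, Kirby and Wilkie (2010) applied that theorem to generic exponents, and our Lemma 3 is a variant of known finiteness results for unit equations over function fields (Bombieri, Mueller and Zannier, 2001).

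Section 2 defines the model. Section 3 states the identification results, Section 4 treats estimation, and Section 5 discusses what remains open. Proofs are in the appendices.

## 2. Preliminary Results

Let $A$ be a binary treatment, $Z$ an IV, $C$ covariates, and $Y=AY_1+(1-A)Y_0$ the observed outcome, where the potential outcomes $Y_0,Y_1$ are integrable. As in LMSRT, we assume the exclusion restriction and $Y_0\perp Z\mid C$, and leave the law of $Y_1$ unrestricted. We suppress $C$. The identification results apply within each stratum $C=c$, so all functions below may depend arbitrarily on $c$.

The ETT equals $E(Y\mid A=1)-\psi$, where
$$
\psi=E(Y_0\mid A=1)=\frac{E(Y_0)-E\{(1-A)Y\}}{\Pr(A=1)}. \tag{2.1}
$$
Write $F$ for the law of $Y_0$, and $\pi(y,z)=\Pr(A=1\mid Y_0=y,Z=z)$ for the extended propensity score. Let $\mathcal M_r$ be the set of laws of $(A,Y_0,Z)$ with $Y_0\perp Z$ and
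$$
\operatorname{logit}\pi(y,z)=L(z,y)=q(z)+h(y)+u(z)^Tv(y). \tag{2.2}
$$
Here $q,h$ are real valued and $u,v$ take values in $\mathbb R^r$. All four are unknown measurable functions, and $F$ is unrestricted. Thus $\mathcal M_0$ is the separable logistic model. The union $\mathcal M_\infty=\bigcup_r\mathcal M_r$ contains every polynomial or tensor-product spline specification, in any transformations of $Y_0$ and $Z$.

Two laws are *equivalent* if they induce the same law of $(Z,A,(1-A)Y_0)$. The true law is *identified in* $\mathcal M_R$ if no other member of $\mathcal M_R$ is equivalent to it. The parameter $\psi$ is identified if all equivalent members give it the same value.

We have $\Pr(A=0,Y\in dy\mid Z=z)=\{1-\pi(y,z)\}F(dy)$. Hence a law $(\tilde F,\tilde\pi)$ with the same distribution of $Z$ is equivalent to $(F,\pi)$ exactly when $d\tilde F=s\,dF$ for a positive function $s$ with
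$$
1-\pi(y,z)=s(y)\{1-\tilde\pi(y,z)\}\ \text{ a.e.},\qquad \int s\,dF=1. \tag{2.3}
$$
This is the reduction in Proposition 1 of LMSRT. For the logit link, the first equation reads
$$
1+e^{\tilde L(z,y)}=s(y)\{1+e^{L(z,y)}\}. \tag{2.4}
$$
Identification means that $s=1$ is the only solution.

## 3. Nonparametric Identification

The conditions in this section concern the true law only. Competing laws need not satisfy them.

### 3.1. The number of IV levels

Under (2.2), the log odds ratio of treatment between levels $z$ and $z'$ is a constant plus $\{u(z)-u(z')\}^Tv(Y_0)$. So $v(Y_0)$ describes how an individual responds to the IV. We ask that this response be continuously distributed, except possibly at one outcome value.

**Condition 1.** There is a value $y^*$ such that $\Pr\{Y_0\ne y^*,\ v(Y_0)=b\}=0$ for every $b\in\mathbb R^r$.

This holds, for example, when $Y_0$ is continuous apart from a mass at zero and one component of $v$ is strictly monotone.

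Suppose now that $Z$ has $K\ge r+1$ levels, each of positive probability. Let $U$ be the $K\times r$ matrix of loadings, with rows $u(z)^T$, and let $\mathbf 1$ denote a vector of ones.

**Condition 2.** $\det(BU)\neq0$ for every rational $r\times K$ matrix $B$ of rank $r$ with $B\mathbf 1=0$.

Almost every $U$ satisfies Condition 2, since it excludes countably many hypersurfaces.

**Proposition 1.** *Let $1\le r\le R$ and let $Z$ have $K$ levels.*

*(a) If $K\ge r+R+2$, every law in $\mathcal M_r$ satisfying Conditions 1 and 2 is identified in $\mathcal M_R$. Moreover, there is a nonzero polynomial $\Delta$, depending only on $(K,r,R)$, such that Condition 2 may be replaced by $\Delta(U)\ne0$.*

*(b) If $K\le r+R+1$, take any $q$ and any $U$ such that $(\mathbf 1,U)$ has full column rank. There is a law in $\mathcal M_r$ with this $q$ and $U$, satisfying Condition 1, at which $\psi$ is not identified in $\mathcal M_R$.*

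With $R=r$, the threshold is exactly $2r+2$. In part (a), $q$, $h$, $v$ and $F$ are arbitrary subject to Condition 1. The counterexamples in part (b) have analytic $h$ and $v$ and an analytic outcome density on an interval, so smoothness would not lower the threshold.

**Example 1.** Let $\operatorname{logit}\pi=q(Z)+h(Y_0)+u(Z)v(Y_0)$ with four unknown scalar functions, and let $Z$ have four levels. Condition 2 says that the three differences $u(z)-u(1)$ are linearly independent over $\mathbb Q$. If this holds, $Y_0$ is continuous and the true $v$ is strictly monotone, then the ETT is identified in $\mathcal M_1$. With three levels it can fail to be identified, whatever the nonconstant $u$.

### 3.2. Unknown rank

With a richer IV, we need neither Condition 2 nor a bound on the rank.

**Proposition 2.** *Let the true law belong to $\mathcal M_r$, and let $R\ge r$.*

*(a) Suppose that there is no $a\ne0$ for which $a^Tu(Z)$ is concentrated on $3^{r+R+2}+1$ points. Under Condition 1, the law is identified in $\mathcal M_R$.*

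*(b) If $q$ and $u$ are bounded and Condition 1 fails, then $\psi$ is not identified in $\mathcal M_{r+2}$.*

Part (b) also shows that Condition 1 is necessary in Proposition 1(a) whenever $R\ge r+2$.

**Corollary 1.** *Let the support of $Z$ be a compact interval and let the true $q$ and $u$ be continuous. Write (2.2) so that no combination $a^Tu$ with $a\ne0$ is constant, absorbing any such term into $h$. The following are equivalent:*

1. *the law is identified in $\mathcal M_\infty$;*
2. *the ETT is identified in $\mathcal M_\infty$;*
3. *Condition 1 holds.*

Indeed, each $a^Tu(Z)$ with $a\ne 0$ then has infinite support, so Proposition 2(a) applies for every $R$. The interval may be arbitrarily short, and $\pi$ may stay bounded away from 0 and 1.

**Example 2.** Let $Y_0$ be continuous, let $Z$ be supported on $[0,1]$, and suppose that in truth
$$
\operatorname{logit}\pi=\theta_1+\theta_2Z+\eta_1Y_0+\eta_2Y_0Z .
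$$
The analyst knows only that the law lies in $\mathcal M_\infty$. The ETT is identified if and only if $\eta_2\neq0$. For binary variables, LMSRT show that allowing this interaction destroys identification. Here its presence is what secures identification.

### 3.3. Other links and polytomous outcomes

Let $\Lambda$ be a known real analytic distribution function on $\mathbb R$ with $\Lambda'>0$. This covers the logit, probit and complementary log-log links. Define $\mathcal M_r^\Lambda$ as $\mathcal M_r$, but with $\pi=\Lambda(L)$.

**Proposition 3.** *Let $Z$ have $K$ levels and let $Y_0$ take $J$ values, with probability vector $f$. Let $1\le r<\min(K,J)$ and $\kappa=(K-r-1)(J-r-1)$. For Lebesgue almost every $(q,h,u,v,f)$, the following hold in $\mathcal M_r^\Lambda$.*

*(a) If $\kappa\ge J$, the law is identified.*

*(b) If $\kappa=J-1$, the law is locally identified.*

*(c) If $\kappa\le J-2$, then $\psi$ is not identified, even locally.*

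Thus at least $r+3$ levels are needed for generic identification, and $r+3$ levels suffice once $J\ge2r+2$. For continuous outcomes we use genericity in the sense of Hunt, Sauer and Yorke (1992).

**Proposition 4.** *Let $r\ge1$ and $K\ge r+4$. Let $F$ be any continuous law and $(h_0,v_0)$ any measurable functions, and put*
$$
(h,v)(y)=(h_0,v_0)(y)+\sum_{i=0}^{2r+1}\theta_iy^i,\qquad \theta_i\in\mathbb R^{r+1}.
$$
*For almost every $(q,U,\theta)$, the law is identified in $\mathcal M_r^\Lambda$.*

## 4. Estimation

We return to the logit link and an IV with $K$ levels. Suppose that $F$ has a density $f$ with respect to a known $\sigma$-finite measure $\mu$, and that the components of $q,h,u,v$ are bounded by a known constant.

Split the sample into halves. From the first half, estimate the observed subdensities $p_z=f/\{1+e^{L(z,\cdot)}\}$ by any $\hat p_z$ that are consistent in $L^1(\mu)$. For Lebesgue measure, kernel estimators achieve this for every density (Devroye, 1983). Choose $(\hat f,\hat L)$ to minimize, within $1/n$,
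$$
\sum_z\int\Bigl|\hat p_z-\frac{\tilde f}{1+e^{\tilde L(z,\cdot)}}\Bigr|\,d\mu
$$
over members $(\tilde f,\tilde L)$ of $\mathcal M_R$ obeying the same bound. The search can be restricted to a countable dense subset, which ensures measurability. With $\mathbb P_n$ the empirical measure of the second half, insert $\hat L$ into the inverse probability weighting formula of LMSRT:
$$
\hat\psi=\frac{\mathbb P_n\{(1-A)Ye^{\hat L(Z,Y)}\}}{\mathbb P_nA}.
$$

**Proposition 5.** *In this setting, under the hypotheses of Proposition 1(a) or 2(a), $\hat\psi$ converges to $\psi$ in probability.*

Neither the exact rank nor a functional form for the selection bias has to be specified.

## 5. Discussion

Separability can be traded for variation in the IV, at the rate of two levels per interaction term. The same statements hold for a mean under nonignorable nonresponse, on reading $A$ as the indicator of a missing outcome.

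Several questions remain. We have not settled global identification when $\kappa=J-1$. For links other than the logit, our results hold for almost every law, without explicit conditions. We do not claim that the exponential bound in Proposition 2(a) is sharp. Finally, Proposition 5 gives no rate of convergence, and we have not studied computation or finite-sample behavior. Since separable laws are not identified in $\mathcal M_2$, a weak interaction may cause difficulties similar to those of a weak instrument.

## Appendix A. Auxiliary results

Appendix A shows that (2.4) can hold with $s\neq1$ for only countably many values of $v$. Appendix B proves the propositions.

Let $\mathbb F$ be a differential field of characteristic zero with field of constants $\mathsf k$. The main example is the field of quotients of analytic functions on an interval. After passing to a differential closure, we may assume that every element has a primitive. A subspace of $\mathsf k^n$ is *rational* if it is spanned by vectors in $\mathbb Q^n$. Intersections and coordinate projections of rational subspaces are rational.

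We use three published results.

* **Ax (1971, Theorem 3).** Let $m\ge1$ and $\ell_i'=g_i'/g_i$ for $i=1,\dots,m$. If the $\ell_i'$ are linearly independent over $\mathbb Q$, then $\mathsf k(\ell_1,\dots,\ell_m,g_1,\dots,g_m)$ has transcendence degree at least $m+1$ over $\mathsf k$.
* **Seidenberg (1956).** Consider a finite system of differential polynomial equations and inequations over $\mathbb Q$ with parameters. Its solvability in some differential extension field is equivalent to a finite Boolean combination of differential polynomial equations over $\mathbb Q$ in the parameters.
* **Bézout's inequality (Heintz, 1983).** The common zero set in $\mathbb C^n$ of a family of polynomials of degree at most 3 has at most $3^n$ isolated points.

**Lemma 1.** *Let $g_1,\dots,g_n\in\mathbb F$ be nonzero and not all constant, and let $d$ be the transcendence degree of $\mathsf k(g_1,\dots,g_n)$ over $\mathsf k$. Let $N\subset\mathsf k^n$ be the space of linear relations among the $g_i'/g_i$, and $N_{\mathbb Q}$ the span of $N\cap\mathbb Q^n$. Then $\dim N-\dim N_{\mathbb Q}\le d-1$.*

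*Proof.* Choose $m=n-\dim N_{\mathbb Q}\ge1$ of the $g_i'/g_i$ that are independent over $\mathbb Q$. Modulo constants, their primitives span a $\mathsf k$-space of dimension $n-\dim N$. Ax's theorem gives $m+1\le d+n-\dim N$. ∎

The next lemma is the source of the exact threshold.

**Lemma 2.** *Let $U\in\mathsf k^{K\times r}$ satisfy Condition 2, let $\tilde U\in\mathsf k^{K\times R}$, and let $K\ge r+R+2$. There are no $x_1,\dots,x_K\in\mathbb F\setminus\{0,-1\}$ such that the vectors with entries $\omega_z=x_z'/x_z$ and $\tilde\omega_z=x_z'/(1+x_z)$ have the form*
$$
\omega=w_0\mathbf 1+Uw,\qquad \tilde\omega=\tilde w_0\mathbf 1+\tilde U\tilde w,\qquad w\neq0, \tag{A.1}
$$
*with $w_0,\tilde w_0\in\mathbb F$, $w\in\mathbb F^r$ and $\tilde w\in\mathbb F^R$. Condition 2 may be replaced by $\Delta(U)\ne0$, for a nonzero polynomial $\Delta$ depending only on $(K,r,R)$.*

*Proof.* Suppose a solution exists. Let $E=\{\alpha\in\mathsf k^K:\alpha^T\mathbf 1=0,\ \alpha^TU=0\}$, so that $\dim E\ge K-r-1$. We first note that
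$$
E\cap P=\{0\}\quad\text{for every rational subspace }P\text{ with }\dim(P\cap\mathbf 1^\perp)\le r. \tag{A.2}
$$
Indeed, $P\cap\mathbf 1^\perp$ lies in the row space of a matrix $B$ as in Condition 2, and $\lambda^TBU=0$ forces $\lambda=0$.

Let $d$ be the transcendence degree of $\mathsf k(x_1,\dots,x_K)$. For every $B$ as in Condition 2 we have $B\omega=BUw\ne0$. In particular, not all $x_z$ are constant.

*Step 1: $d\ge K-r$.* Let $N^1$ be the space of relations among the $\omega_z$. It contains $E$. Since $B\omega\neq0$ for every such $B$, the rational space $N^1_{\mathbb Q}\cap\mathbf 1^\perp$ has dimension less than $r$. By (A.2), $E\cap N^1_{\mathbb Q}=\{0\}$. Lemma 1 now gives $K-r-1\le d-1$.

*Step 2: a second set of relations.* Choose a set $S$ of $d$ indices such that the $x_z$, $z\in S$, are algebraically independent. Apply Lemma 1 to the $K+d$ elements $x_z$ (all $z$) and $1+x_z$ ($z\in S$). Their transcendence degree is still $d$, and their relation space is
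$$
N=\{(\alpha,\beta)\in\mathsf k^K\times\mathsf k^S:\ \alpha^T\omega+\beta^T\tilde\omega_S=0\}.
$$
It contains $E\times\tilde E$, where $\tilde E=\{\beta:\beta^T\mathbf 1=0,\ \beta^T\tilde U_S=0\}$. Moreover,
$$
\dim(E\times\tilde E)\ge(K-r-1)+(d-R-1)\ge d .
$$
Since $N_{\mathbb Q}$ has codimension at most $d-1$ in $N$, it contains a nonzero pair $(\alpha,\beta)$ with $\alpha\in E$.

*Step 3: contradiction.* By algebraic independence, no nontrivial product of integer powers of the $2d$ elements $x_z,1+x_z$ ($z\in S$) is constant. So the coordinate subspace $\mathsf k^S\times\mathsf k^S$ contains no nonzero rational relation. Its intersection with $N_{\mathbb Q}$ is rational, and is therefore zero. It follows that $\alpha\neq0$, and that
$$
\dim N_{\mathbb Q}\le (K+d)-2d\le r
$$
by Step 1. The projection of $N_{\mathbb Q}$ onto $\mathsf k^K$ is thus a rational subspace of dimension at most $r$ containing a nonzero element of $E$. This contradicts (A.2).

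For the last assertion, view (A.1), together with $\tilde U'=0$ and $x_z(1+x_z)\ne0$, as a system with parameter $U$ in which everything else is unknown. For constant $U$, Seidenberg's theorem expresses solvability through the vanishing or nonvanishing of finitely many nonzero polynomials in $\mathbb Q[U]$. Let $\Delta$ be their product. Solvability is then the same at all $U$ with $\Delta(U)\ne0$. A matrix with algebraically independent entries satisfies both $\Delta(U)\neq0$ and Condition 2. Hence the system is unsolvable whenever $\Delta(U)\ne0$. ∎

**Lemma 3.** *Let $\mathsf k=\mathbb C$, and let $W,\tilde W\subset\mathbb F$ be $\mathbb C$-subspaces with $\dim W+\dim\tilde W=n$. At most $3^n$ nonconstant $x$ satisfy $x'/x\in W$ and $x'/(1+x)\in\tilde W$.*

*Proof.* Put $\omega=x'/x$ and $\tilde\omega=x'/(1+x)$. Then $x=\tilde\omega/(\omega-\tilde\omega)$. Taking the logarithmic derivative of $\tilde\omega/\omega=x/(1+x)$ gives
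$$
\tilde\omega'\omega-\omega'\tilde\omega=\omega\tilde\omega(\omega-\tilde\omega)\neq0. \tag{A.3}
$$
Conversely, if a pair satisfies (A.3), then $p=\tilde\omega/\omega$ satisfies $p'=p(1-p)\omega$, and $x=p/(1-p)$ gives back that pair. So the solutions correspond one to one to a Zariski open subset of the variety in $W\times\tilde W\cong\mathbb C^n$ defined by the equality in (A.3). This variety is cut out by polynomials of degree at most 3.

All solutions lie in the field generated by $W+\tilde W$, which has transcendence degree at most $n$. Apply Lemma 1 to the elements $x$ and $1+x$ for any finite collection of solutions. It shows that their logarithmic derivatives span a $\mathbb Q$-space of dimension at most $2n-1$. This bound is uniform, so there are only countably many solutions.

A component of positive dimension that meets a Zariski open set meets it in uncountably many points. Every solution is therefore an isolated point of the variety, and Bézout's inequality applies. ∎

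**Lemma 4.** *The common zero set of any family of real analytic functions on a connected analytic manifold is a countable union of connected analytic submanifolds.*

*Proof.* This is standard, and follows by induction on the dimension. If all the functions vanish identically, there is nothing to prove. Otherwise take a nonzero member $g$ and a countable atlas. At each zero of $g$, some partial derivative of $g$, possibly of order zero, vanishes and has nonzero gradient. So the zeros lie in countably many connected analytic hypersurfaces. Apply the induction hypothesis to each. ∎

**Lemma 5.** *Let $(q,u)$ and $Z$ be as in Proposition 1(a) or 2(a). Fix measurable $\tilde q$ and $\tilde u$, with values in $\mathbb R$ and $\mathbb R^R$. There is a countable set $\mathcal D\subset\mathbb R^r$ with the following property. If a positive number $s\ne1$, numbers $h,\tilde h$ and vectors $v,\tilde v$ satisfy*
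$$
1+e^{\tilde q(z)+\tilde h+\tilde u(z)^T\tilde v}=s\{1+e^{q(z)+h+u(z)^Tv}\}\quad\text{for almost every }z, \tag{A.4}
$$
*then $v\in\mathcal D$.*

*Proof.* By continuity, (A.4) holds at every point of the support of the random vector $(q,u,\tilde q,\tilde u)(Z)$. Let $z$ index these points, or the $K$ levels in the case of Proposition 1(a).

Subtract 1 from both sides and divide by $|s-1|$. With $\epsilon=\operatorname{sign}(s-1)$, $\eta=h+\log(s/|s-1|)$ and $\tilde\eta=\tilde h-\log|s-1|$, we obtain
$$
e^{\tilde q_z+\tilde\eta+\tilde u_z^T\tilde v}=e^{q_z+\eta+u_z^Tv}+\epsilon\quad\text{for all }z. \tag{A.5}
$$
For each $\epsilon=\pm1$, Lemma 4 applies to the set of solutions $(\eta,v,\tilde\eta,\tilde v)$ of (A.5). It suffices to show that $v$ is constant on each of the resulting submanifolds.

If it is not, there is an analytic arc of solutions, with parameter $t$, such that $v'(0)\ne0$. Along this arc set
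$$
x_z=\epsilon e^{q_z+\eta+u_z^Tv},\qquad\text{so that}\qquad 1+x_z=\epsilon e^{\tilde q_z+\tilde\eta+\tilde u_z^T\tilde v}.
$$
Differentiating in $t$ gives
$$
\frac{x_z'}{x_z}=\eta'+u_z^Tv',\qquad \frac{x_z'}{1+x_z}=\tilde\eta'+\tilde u_z^T\tilde v' .
$$
In the setting of Proposition 1(a), this contradicts Lemma 2.

In the setting of Proposition 2(a), apply Lemma 3 with $W$ spanned by $\eta'$ and the components of $v'$, and with $\tilde W$ defined likewise. Counting the zero function, which arises from constant $x_z$, there are at most $3^{r+R+2}+1$ distinct functions $\eta'+u_z^Tv'$. Evaluating at $t=0$ shows that $v'(0)^Tu(Z)$ is concentrated on that many points, a contradiction. ∎

## Appendix B. Proofs of propositions

**Proof of Propositions 1(a) and 2(a)**

Take an equivalent law in $\mathcal M_R$, and let $\mathcal D$ be given by Lemma 5 for its $(\tilde q,\tilde u)$. By (2.4) and Fubini's theorem, for $F$-almost every $y$ either $s(y)=1$ or $v(y)\in\mathcal D$. Condition 1 then gives $s(y)=1$ for almost every $y\ne y^*$. If $y^*$ has positive probability, $\int s\,dF=1$ gives $s(y^*)=1$ as well. Thus $\tilde F=F$ and $\tilde\pi=\pi$. ∎

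**Proof of Proposition 1(b)**

Functions of vectors act componentwise. Let $m=K-R-1\le r$, and suppose first that $m\ge1$. Choose $v_0$ so that $\ell=q+Uv_0$ is not a multiple of $\mathbf 1$. Choose a real $m\times K$ matrix $B$ with
$$
B\mathbf 1=0,\qquad\operatorname{rank}(BU)=m,\qquad Be^{-\ell}\ne0.
$$
A generic $B$ with $B\mathbf 1=0$ has these properties, because $(\mathbf 1,U)$ has full column rank.

By the implicit function theorem, there is an analytic function $v(y)$ near $y=0$, with $v(0)=v_0$, such that
$$
B\log\{e^{q+Uv(y)}+y\mathbf 1\}=B\ell. \tag{B.1}
$$
Differentiation gives $BUv'(0)=-Be^{-\ell}\neq0$. So $v$ is injective on $(-\delta,\delta)$ for small $\delta<1$.

Let $L(\cdot,y)=q+Uv(y)$, and let $F$ have density $(1-y)/(2\delta)$ on $(-\delta,\delta)$. Condition 1 holds. Define
$$
s(y)=\frac1{1-y},\qquad \tilde L(z,y)=\log\{e^{L(z,y)}+y\}-\log(1-y).
$$
Then (2.4) holds, and $d\tilde F=s\,dF$ is the uniform law. By (B.1), $\tilde L(\cdot,y)\in\ell+\ker B$. The space $\ker B$ has dimension $R+1$ and contains $\mathbf 1$, so the new law lies in $\mathcal M_R$. The two means of $Y_0$ are $-\delta^2/3$ and $0$. By (2.1), the two values of $\psi$ differ.

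If $m\le0$, then $\mathcal M_R$ places no restriction on $\tilde L$. The same construction works with any nonconstant affine function $v$. ∎

**Proof of Proposition 2(b)**

Let $\mathcal A$ be the union of the level sets of $v$ that have positive probability. Since Condition 1 fails, the restriction of $F$ to $\mathcal A$ is nonzero and is not a single point mass. We can therefore find a number $t$ and sets $B_1\subset(-\infty,t]$ and $B_2\subset(t,\infty)$ of positive probability, such that on $B_i$ the function $h$ is bounded and $v$ equals a constant $b_i$.

Put $s=1/(1-c_ie^h)$ on $B_i$, and $s=1$ elsewhere. By continuity and monotonicity, there are arbitrarily small $c_1>0>c_2$ with $\int s\,dF=1$. Since $q$ and $u$ are bounded, the function
$$
\tilde L(z,y)=L(z,y)+\log s(y)+\sum_{i=1}^2 1_{B_i}(y)\log\{1+c_ie^{-q(z)-u(z)^Tb_i}\}
$$
is well defined. It has the form (2.2) with $r+2$ interaction terms. On $B_i$,
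$$
e^{\tilde L}=se^L+sc_ie^h=se^L+s-1,
$$
so (2.4) holds. The mean of $Y_0$ changes by $\int(y-t)(s-1)\,dF<0$. ∎

**Proof of Proposition 3**

Index the outcome values $y_1,\dots,y_J$ by $j$, and let $V$ have rows $v_j^T=v(y_j)^T$. Put $G=1-\Lambda$ and $w=G/G'$. The function $1/w=(\log G)'$ is integrable at $-\infty$ but not at $+\infty$. Hence $w$ is not a polynomial.

*Step 1: the differential.* Let $\mathcal L$ be the set of $K\times J$ matrices of the form (2.2). These are the matrices whose doubly centered version has rank at most $r$. Those for which this rank equals $r$ form a manifold $\mathcal L^\circ$ of dimension $KJ-\kappa$. The rest form finitely many manifolds of smaller dimension.

On the set where $(\mathbf 1,U)$ and $(\mathbf 1,V)$ have full column rank, the map $(q,h,U,V)\mapsto L$ is a submersion onto $\mathcal L^\circ$. So "almost every" has the same meaning in both spaces. Let the rows of $B$ and $\Gamma$ be bases for the orthogonal complements of the column spaces of $(\mathbf 1,U)$ and $(\mathbf 1,V)$. The tangent space of $\mathcal L^\circ$ at $L$ is $\{H:BH\Gamma^T=0\}$.

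For $\varphi\in\mathbb R^J$ define
$$
\Phi(L,\varphi)_{zj}=\log G(L_{zj})+\varphi_j .
$$
At $\varphi=\log f$, this is the matrix of observed values $\log\Pr(A=0,Y=y_j\mid Z=z)$. The differential of $\Phi$ vanishes on $(H,c)$ exactly when $H_{zj}=-w(L_{zj})c_j$. On $\mathcal L^\circ\times\mathbb R^J$, its kernel is therefore identified, through $c$, with the kernel of the $\kappa\times J$ matrix $T(L)$ whose columns are
$$
\{Bw(L_{\cdot j})\}\otimes\Gamma_{\cdot j},\qquad j=1,\dots,J.
$$

*Step 2: $T(L)$ has rank $m=\min(\kappa,J)$ almost everywhere.* The Jacobian of $\Phi$ in the coordinates $(q,h,U,V,\varphi)$ is analytic and has rank $KJ-\kappa+\operatorname{rank}T$. So one example suffices, and we may assume $m\ge1$.

Choose $U,V$ with the following generic properties:

* $(\mathbf 1,U)$ has full column rank;
* every $r+1$ rows of $(\mathbf 1,V)$ are independent, so that every $J-r-1$ columns of $\Gamma$ are independent;
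* the sums $\sum_{j\le m}u_{z_j}^Tv_j$ are distinct as $(z_1,\dots,z_m)$ varies.

Split $\{1,\dots,m\}$ into $K-r-1$ groups, each of size at most $J-r-1$. For $j$ in group $i$, choose $a_j\in\mathbb R^K$ so that $Ba_j$ is the $i$th unit vector. The $m$ vectors $Ba_j\otimes\Gamma_{\cdot j}$ are then independent. Hence one of their minors is a nonzero multilinear form in $(a_1,\dots,a_m)$. Denote its coefficients by $d_{z_1\cdots z_m}$.

Replacing $U$ by $\tau U$, with $\tau\ne0$, leaves $B$ unchanged. If the corresponding minor of $T$ always vanished, we would have
$$
\sum_{z_1,\dots,z_m}d_{z_1\cdots z_m}\prod_{j\le m}w(q_{z_j}+h_j+\tau u_{z_j}^Tv_j)=0\quad\text{for all }q,h,\tau. \tag{B.2}
$$

Suppose the translates of $w$ span an infinite-dimensional space. Take $\tau=0$, and choose $q$ so that the $K$ functions $w(q_z+\cdot)$ are independent. The products in (B.2) are then independent functions of $h$. All coefficients vanish, which is a contradiction.

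Otherwise $w$ solves a linear differential equation with constant coefficients. Since it is not a polynomial, some differential operator with constant complex coefficients maps it to $e^{\lambda t}$ with $\lambda\neq0$. Apply this operator in each $h_j$, $j\le m$, and set $q=0$, $h=0$. Equation (B.2) becomes a linear relation among exponentials in $\tau$ with distinct exponents. Again all coefficients vanish, a contradiction.

*Step 3: part (a).* Let $\kappa\ge J$ and $D=KJ-\kappa+J$. Call $L$ *regular* if $L\in\mathcal L^\circ$ and $T(L)$ is injective. By Step 2, the pairs $(L,\varphi)$ with $L$ not regular have zero $D$-dimensional Hausdorff measure. So does their image under the locally Lipschitz map $\Phi$.

At regular points $\Phi$ is an immersion, hence locally bi-Lipschitz onto its image. The preimage of that null image is therefore null. Thus almost every $(L,\varphi)$ lies in a fiber of $\Phi$ consisting only of regular points. Such a fiber is discrete, hence countable. We conclude that, for almost every $L$,
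$$
\mathcal S(L)=\{s\in(0,\infty)^J:\ G(L_{zj})=s_jG(\tilde L_{zj})\text{ for all }z,j,\text{ for some }\tilde L\in\mathcal L\} \tag{B.3}
$$
is countable, and every $\tilde L$ that occurs lies in $\mathcal L^\circ$.

The set $\mathcal S(L)$ does not depend on $f$. For each $s\ne\mathbf 1$, the normalization $\sum_j(s_j-1)f_j=0$ holds only on a null subset of the simplex. Part (a) follows from (2.3) and Fubini's theorem. The exceptional sets, here and in the next proof, are measurable because they are projections of $\sigma$-compact sets.

*Step 4: parts (b) and (c).* Restrict $\Phi$ to $\sum_je^{\varphi_j}=1$. The kernel of its differential becomes $\{c\in\ker T:\sum_jf_jc_j=0\}$. For almost every $(L,f)$, the space $\ker T$ has dimension $J-\kappa\ge1$ and is not orthogonal to $f$. The restricted map then has locally constant rank.

If $\kappa=J-1$, it is an immersion. This proves (b).

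If $\kappa\le J-2$, take independent $c,\bar c\in\ker T$. On their span, the functionals $c\mapsto\sum_jf_jc_j$ and $c\mapsto\sum_jy_jf_jc_j$ have determinant
$$
\sum_{i<j}f_if_j(y_j-y_i)(c_i\bar c_j-c_j\bar c_i).
$$
This is a nonzero homogeneous polynomial in $f$. So for almost every $f$, some tangent vector to the fiber changes $E(Y_0)$. The constant rank theorem and (2.1) give (c). ∎

**Proof of Proposition 4**

It suffices to use $K=r+4$ levels. Put $J=2r+2$. We first show that $\mathcal S(L)=\{\mathbf 1\}$ for almost every $K\times J$ matrix $L\in\mathcal L^\circ$.

For the first $r+3$ rows, $\kappa=J$. Fix generic values of $h$, $V$ and the parameters of these rows. By (B.3), these rows admit countably many pairs $(s,\tilde L)$, and each $\tilde L$ has doubly centered rank exactly $r$. Any further row of such an $\tilde L$ must therefore lie in a fixed affine space, whose direction $\tilde{\mathcal V}$ has dimension $r+1$.

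Fix one pair, and put $\phi_j=G^{-1}(G/s_j)$. This function is analytic, with positive derivative, on an interval. Suppose that the pair extends to the last row for a set of last-row parameters $(q,u)\in\mathbb R^{r+1}$ of positive measure. By analyticity, for each $b\perp\tilde{\mathcal V}$,
$$
\sum_jb_j\phi_j(h_j+q+u^Tv_j)\quad\text{is constant in }(q,u) \tag{B.4}
$$
on the open convex set where it is defined.

Differentiating (B.4) shows that an invertible diagonal matrix maps the column space of $(\mathbf 1,V)$ into $\tilde{\mathcal V}$, and hence onto it. For generic $V$ that column space contains no coordinate vector, so neither does $\tilde{\mathcal V}$. For each $j$ we can thus take $b_j\neq0$.

The $v_i$ are distinct. For each $i\ne j$, differentiate (B.4) in a direction orthogonal to $(1,v_i)$ but not to $(1,v_j)$. This gives $\phi_j^{(J-1)}=0$ on an interval. Hence $G(t)=s_jG\{P(t)\}$ for a polynomial $P$, first on that interval and then on $\mathbb R$ by analyticity. The identity forces $P$ to be strictly increasing. Letting $t\to-\infty$ gives $s_j=1$. Thus each of the countably many pairs with $s\ne\mathbf 1$ extends only for a null set of last rows, which proves the claim.

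For any $J$ distinct points $y_1,\dots,y_J$, the map from $\theta$ to $\{(h,v)(y_j)\}_{j\le J}$ is an affine bijection. Since $F$ is continuous, Fubini's theorem shows that for almost every $(q,U,\theta)$, the matrix $\{L(z,y_j)\}$ has $\mathcal S=\{\mathbf 1\}$ for $F^J$-almost every $(y_1,\dots,y_J)$. For any equivalent law, (2.3) places $(s(y_1),\dots,s(y_J))$ in this set for almost every tuple. Hence $s=1$ almost everywhere. ∎

**Proof of Proposition 5**

Let $(f_n,L_n)$ be any deterministic sequence in the bounded model whose subdensities $p_{n,z}$ converge to $p_z$ in $L^1(\mu)$. We show that
$$
E\bigl\{|Y_0|\,|e^{L_n(Z,Y_0)}-e^{L(Z,Y_0)}|\bigr\}\to0. \tag{B.5}
$$
Every subsequence has a further subsequence along which $p_{n,z}\to p_z$ almost everywhere and $(q_n,U_n)$ converges to some $(\tilde q,\tilde U)$. Work along it, and let $\mathcal D$ be given by Lemma 5 for this limit.

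Fix a point $y$ of convergence with $f(y)>0$ and $v(y)\notin\mathcal D$. Every limit point of the bounded sequence $(h_n(y),v_n(y),f_n(y)/f(y))$ is a triple $(\tilde h,\tilde v,s)$ satisfying (A.4). Hence $s=1$, and $f_n(y)\to f(y)$.

The bound on $L_n$ gives $f_n\le Mp_{n,1}$ for a constant $M$. So $f_n\to0$ almost everywhere on $\{f=0\}$. By Condition 1, $f_n\to f$ almost everywhere outside $\{y^*\}$. The same domination, with $p_{n,1}$ convergent in $L^1$, gives convergence of the integrals over this set. If $\mu\{y^*\}>0$, normalization then gives $f_n(y^*)\to f(y^*)$.

Therefore $e^{L_n}=f_n/p_{n,z}-1\to e^L$ almost surely. Dominated convergence gives (B.5) along the subsequence, and hence along the whole sequence.

The true law is a candidate in the minimization. By the triangle inequality, the fitted subdensities converge to $p_z$ in $L^1$, in probability. So (B.5) holds in probability with $\hat L$ in place of $L_n$. Conditioning on the first half of the sample and applying Markov's inequality yields
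$$
\mathbb P_n\{(1-A)Y(e^{\hat L}-e^L)\}\to0\quad\text{in probability}.
$$
Finally, $E\{(1-A)Ye^L\}=E(AY_0)=\psi\Pr(A=1)$, and the law of large numbers completes the proof. ∎
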